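# A Sharp Singular-Value-Ratio Guarantee for Learning Shared Structures from Multiple Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

The iASO formulation of multi-task learning seeks an $h$-dimensional feature space shared by several linear predictors. Chen, Tang, Liu and Ye (2009) proved that its convex relaxation yields a global optimum when the relaxed predictor matrix satisfies $\sigma_h/\sigma_{h+1}\ge\kappa$, where $\kappa=1+\alpha/\beta$ is set by the regularization parameters. We extend this theorem to every value of the ratio. For any nonnegative convex loss, the rounded solution is within the factor
$$\Gamma(\rho)=\frac{(\kappa+\rho)^2}{4\kappa\rho},\qquad \rho=\min\{\sigma_h/\sigma_{h+1},\,\kappa\},$$
of the optimum. We then show that, for fixed rational parameters and with $h$ part of the input, any smaller constant factor is NP-hard to achieve. This holds for the hinge loss when $1\le\rho<\kappa$, and for the squared loss when $\sqrt\kappa\le\rho<\kappa$. For both losses, every rational $\rho<\kappa$ excludes an approximation scheme unless P = NP, so the original condition is the exact boundary of tractability. Finally, for the squared loss we show that a lifted semidefinite relaxation improves on $\Gamma(\rho)$ when $\rho$ is near one.

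## 1. Introduction

Multi-task learning uses the relatedness of several tasks to compensate for limited data in each. In the alternating structure optimization (ASO) approach of Ando and Zhang (2005), the predictors are encouraged to lie near a common low-dimensional subspace, which makes training non-convex. Chen et al. (2009) added a ridge term to obtain iASO, relaxed it to a convex problem, and solved the relaxation with an algorithm called cASO. Their Theorem 5.1 states that the leading singular vectors of the relaxed solution solve iASO if $\sigma_h/\sigma_{h+1}\ge\kappa$. It gives no guarantee otherwise, and the condition fails in four of the seven settings they report.

The relaxation has since been related to clustered multi-task learning (Jacob et al., 2008; Zhou et al., 2011), and its regularizer has been analyzed as a spectral box norm (McDonald et al., 2016). For rank-constrained problems, Grussler et al. (2018) prove exactness under a singular value gap, Bertsimas et al. (2022) give additive bounds for rounding a relaxed projection matrix, and Cory-Wright and Pauphilet (2026) develop stronger lifted relaxations. Tight hardness results are known for $\ell_p$ subspace approximation (Guruswami et al., 2016) and for the non-commutative Grothendieck problem (Briët et al., 2017). To our knowledge, none of this work determines how well iASO can be solved at a given singular value ratio.

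In this paper, we prove three results.

1. For nonnegative convex losses, rounding loses at most the factor $\Gamma(\rho)=1+(\kappa-\rho)^2/(4\kappa\rho)$ (Theorem 3.1). The theorem of Chen et al. is the endpoint $\rho=\kappa$. At the other endpoint, $\Gamma(1)$ is the classical Kantorovich constant.
2. Unless P = NP, no polynomial-time algorithm has a better constant guarantee, even if it is given the unique relaxed optimum (Theorem 4.1 and Corollary 4.1). We prove this for the hinge loss, and for the squared loss when $\rho\ge\sqrt\kappa$. In these cases rounding is optimal separately for each rational profile of singular values. The hard instances have growing $h$ and task-specific examples.
3. For the squared loss, a lifted relaxation has a rounding factor strictly below $\Gamma(1)$ (Theorem 5.1). The two losses therefore behave differently at small ratios.

**Notations.** Write $\mathbb N_n=\{1,\dots,n\}$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices, with inner product $\langle\cdot,\cdot\rangle$. The largest absolute entry is $\|\cdot\|_\infty$. The singular values $\sigma_1\ge\dots\ge\sigma_d$ of a matrix with $d$ rows are padded with zeros. All projectors are orthogonal.

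## 2. Multi-Task Learning Framework

Task $\ell\in\mathbb N_m$ has examples $(x_i^\ell,y_i^\ell)\in\mathbb R^d\times\{-1,1\}$, $i\in\mathbb N_{n_\ell}$. For $U=[u_1,\dots,u_m]$, let
$$f(U)=\sum_{\ell=1}^m\frac1{n_\ell}\sum_{i=1}^{n_\ell}L(u_\ell^Tx_i^\ell,y_i^\ell),$$
where $L$ is finite, nonnegative, and convex in its first argument. The hinge loss is $L(t,y)=\max\{0,1-yt\}$ and the squared loss is $L(t,y)=(t-y)^2$.

Fix $\alpha,\beta>0$ and an integer $1\le h<d$. Put $\eta=\beta/\alpha$, $\kappa=1+1/\eta$ and $\mu=1-1/\kappa$. The iASO problem is
$$\min_{U,\ \{v_\ell\},\ \Theta\Theta^T=I_h}\ f(U)+\sum_{\ell=1}^m\left(\alpha\|u_\ell-\Theta^Tv_\ell\|^2+\beta\|u_\ell\|^2\right).$$
For a given $U$, it is optimal to take the $h$ leading left singular vectors of $U$ as the rows of $\Theta$, with $v_\ell=\Theta u_\ell$. This is the last step of cASO, and we call it *rounding*. The resulting objective is $F_0(U)=f(U)+(\alpha+\beta)\Psi(U)$, where
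$$\Psi(U)=\min_P\operatorname{tr}\big(U^T(I-\mu P)U\big)=\frac1\kappa\sum_{i\le h}\sigma_i^2+\sum_{i>h}\sigma_i^2\tag{1}$$
and $P$ ranges over projectors of rank $h$.

Note that $I-\mu P=(I+(\kappa-1)P)^{-1}$. The relaxation of Chen et al. replaces $P$ in this inverse by an element of $\mathcal M=\{M:0\preceq M\preceq I,\ \operatorname{tr}M=h\}$. Its objective is $F_2(U)=f(U)+(\alpha+\beta)\Phi(U)$, where
$$\Phi(U)=\min_{M\in\mathcal M}\operatorname{tr}\big(U^T(I+(\kappa-1)M)^{-1}U\big).\tag{2}$$
We have $\|U\|^2/\kappa\le\Phi(U)\le\Psi(U)\le\|U\|^2$. Hence $F_0$ and $F_2$ attain their minima, which we denote by $\mathrm{OPT}_0\ge\mathrm{OPT}_2$.

Finally, let $\rho(U)=\min\{\sigma_h/\sigma_{h+1},\kappa\}$, with $\rho(U)=\kappa$ if $\sigma_{h+1}=0$.

## 3. A Guarantee for Every Singular Value Ratio

We begin with the solution of Eq. (2). It is known (Jacob et al., 2008; Chen et al., 2009; McDonald et al., 2016), and we include a proof because the dual inequality (4) is needed later.

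**Lemma 3.1.** *Let $\operatorname{rank}(U)>h$. There is $\tau>0$ such that the numbers*
$$w_i=\min\{\kappa,\max\{1,\sigma_i/\tau\}\},\qquad\lambda_i=\frac{w_i-1}{\kappa-1}$$
*satisfy $\sum_i\lambda_i=h$. It can be chosen rational if $\kappa$ and the $\sigma_i$ are rational. For any such $\tau$, let $W$ have eigenvalues $w_i$ on the left singular vectors of $U$, and let $Z=W^{-1}U$. Then*
$$\Phi(U)=\sum_i\sigma_i^2/w_i,\tag{3}$$
$$\Phi(X)\ge2t\langle X,Z\rangle-t^2\Phi(U)\quad\text{for all }X\in\mathbb R^{d\times m},\ t\in\mathbb R.\tag{4}$$

*Proof.* The sum $\sum_i\lambda_i$ is continuous and piecewise linear in $1/\tau$, and it ranges from $0$ to $\operatorname{rank}(U)$. This gives $\tau$ and its rationality.

Let $z_i=\sigma_i/w_i$. If $z_i>\tau$ then $w_i=\kappa$, and if $z_i<\tau$ then $w_i=1$. Take $W'=I+(\kappa-1)M$ with $M\in\mathcal M$. In the singular basis, $W'_{ii}\in[1,\kappa]$, and $\operatorname{tr}W'=\operatorname{tr}W$. Hence
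$$\operatorname{tr}\big(Z^T(W-W')Z\big)=\sum_i(w_i-W'_{ii})(z_i^2-\tau^2)\ge0.$$
Completing the square gives
$$\operatorname{tr}(X^TW'^{-1}X)\ge2t\langle X,Z\rangle-t^2\operatorname{tr}(Z^TW'Z)\ge2t\langle X,Z\rangle-t^2\sum_i\sigma_i^2/w_i.$$
For $X=U$ and $t=1$, equality holds at $W'=W$. This proves (3), and (4) follows. ∎

We call an index *fractional* if $0<\lambda_i<1$. In that case $\sigma_i=\tau w_i$.

**Theorem 3.1.** *Every $U$ satisfies $\Psi(U)\le\Gamma(\rho(U))\,\Phi(U)$, and $\Psi(U)=\Phi(U)$ if and only if $\rho(U)=\kappa$. Consequently:*

*(a) $F_0(U)\le\Gamma(\rho(U))F_2(U)$ for every $U$. In particular, a minimizer $U^*$ of $F_2$ satisfies*
$$F_0(U^*)\le\Gamma(\rho(U^*))\,\mathrm{OPT}_2\le\Gamma(\rho(U^*))\,\mathrm{OPT}_0 .$$

*(b) $\mathrm{OPT}_0=\mathrm{OPT}_2$ if and only if some minimizer of $F_2$ has $\rho=\kappa$.*

*Proof.* If $\sigma_{h+1}=0$, then $\Psi(U)=\|U\|^2/\kappa=\Phi(U)$. If $\sigma_h\ge\kappa\sigma_{h+1}>0$, then Lemma 3.1 with $\tau=\sigma_{h+1}$ gives $\Psi(U)=\Phi(U)$.

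Now let $\rho=\rho(U)<\kappa$, and scale $U$ so that $\tau=1$. The equation $\sum_i\lambda_i=h$ reads
$$\Delta:=\sum_{i\le h}(\kappa-w_i)=\sum_{i>h}(w_i-1).$$
If $\Delta=0$, then $\sigma_h\ge\kappa$ and $\sigma_{h+1}\le1$, contrary to $\rho<\kappa$. So $\Delta>0$, and $x=w_h$, $y=w_{h+1}$ satisfy $1<y\le x<\kappa$. Both indices are fractional, and hence $x=\rho y$.

Let $A$ and $B$ be the sets of fractional indices with $i\le h$ and $i>h$, respectively. By (1) and (3),
$$\Psi(U)-\Phi(U)=\sum_{i\in B}w_i(w_i-1)-\sum_{i\in A}\frac{w_i}\kappa(\kappa-w_i).$$
The first sum lies in $(\Delta,y\Delta]$ and the second in $[x\Delta/\kappa,\Delta)$. Therefore
$$0<\Psi(U)-\Phi(U)\le\Delta\,\frac{\kappa y-x}\kappa.$$
Since $w/(\kappa-w)$ increases and $w/(w-1)$ decreases on $(1,\kappa)$,
$$\Phi(U)\ge\sum_{i\in A\cup B}w_i\ge\Delta\left(\frac x{\kappa-x}+\frac y{y-1}\right)=\Delta\,\frac{\kappa y-x}{(\kappa-x)(y-1)}.$$
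Dividing these bounds yields
$$\frac{\Psi(U)}{\Phi(U)}-1\le\frac{(\kappa-x)(y-1)}\kappa=\frac{(\kappa-x)(x-\rho)}{\kappa\rho}\le\frac{(\kappa-\rho)^2}{4\kappa\rho}.$$

Part (a) follows because $f\ge0$, and it gives sufficiency in (b). Conversely, if the optimal values agree, then a minimizer of $F_0$ also minimizes $F_2$ and has $\Psi=\Phi$. ∎

Part (a) does not require $U$ to be optimal, so it applies to every iterate of cASO.

## 4. Optimality of the Guarantee

In this section, $\alpha$ and $\beta$ are fixed rationals, and $L$ is the hinge or the squared loss.

A *profile* consists of rationals $s_1\ge\dots\ge s_p>0$ and an integer $1\le k<p$. A matrix $U$ has this profile if, for some $N$, we have $h=kN$ and the nonzero singular values of $U$ are, up to a common scale, the $s_j$ repeated $N$ times each. Let $\Psi(s)$ and $\Phi(s)$ be the values of (1) and (2) at $\operatorname{diag}(s)$ with $h=k$, and put $\gamma(s)=\Psi(s)/\Phi(s)$. By (1) and (3), every $U$ with this profile satisfies
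$$F_0(U)\le\gamma(s)F_2(U).\tag{5}$$

Fix a profile with $s_k/s_{k+1}<\kappa$. Let $\tau,w_j,\lambda_j$ be rational numbers given by Lemma 3.1 for $\operatorname{diag}(s)$, and let $z_j=s_j/w_j$. By the proof of Theorem 3.1, some index is fractional and $\gamma(s)>1$.

### 4.1. A Scalar Problem

For $\nu\ge0$, let $\psi(x)=\min\{x^2,\ x^2/\kappa+\nu\}$. By (1), every diagonal matrix $X$ satisfies
$$\Psi(X)\ge\sum_i\psi(X_{ii})-\nu h.\tag{6}$$
We choose $\nu$ and numbers $b_j$ according to the loss. Here $g$ is a standard Gaussian variable.

- **Hinge loss.** Let $\nu=\mu s_k^2$ and $b_j=\psi(s_j)$.
- **Squared loss.** Let $\nu=2\mu s_k^2/(\kappa+1)$ if $s_k/s_{k+1}\ge\sqrt\kappa$, and $\nu=(\kappa-1)\tau^2$ otherwise. Let $b_j=\inf_{t\ge0}\mathbb E\,\psi(s_j+tg)$ for fractional $j$, and $b_j=\psi(s_j)$ for the other $j$.

In both cases, set $\gamma_L=(\sum_jb_j-\nu k)/\Phi(s)$.

**Lemma 4.1.** *We have $1<\gamma_L\le\gamma(s)\le\kappa$. Moreover, $\gamma_L=\gamma(s)$ for the hinge loss, and for the squared loss if $s_k/s_{k+1}\ge\sqrt\kappa$.*

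*Proof.* The upper bounds follow from $b_j\le\psi(s_j)$, Eq. (6), and $\Psi\le\kappa\Phi$. Whenever $\mu s_{k+1}^2\le\nu\le\mu s_k^2$, we have $\psi(s_j)=s_j^2/\kappa+\nu$ for $j\le k$ and $\psi(s_j)=s_j^2$ for $j>k$. Then $\sum_j\psi(s_j)-\nu k=\Psi(s)$. This settles the hinge loss.

Consider the squared loss with $s_k^2\ge\kappa s_{k+1}^2$. The chosen $\nu$ again lies in this interval. Since $g$ is symmetric, it suffices to show that
$$\psi(x)+\psi(x')\ge2\psi(s_j)\quad\text{whenever }x+x'=2s_j.$$
If the same quadratic attains the minimum at $x$ and $x'$, this follows from convexity. Otherwise, by the Cauchy–Schwarz inequality, the left side is at least $4s_j^2/(\kappa+1)+\nu$. For $j\le k$ this is at least $2(s_j^2/\kappa+\nu)$, because $\nu\le2\mu s_j^2/(\kappa+1)$. For $j>k$ it is at least $2s_j^2$, because $\nu\ge2\mu\kappa s_j^2/(\kappa+1)$.

In the remaining case, $\nu=(\kappa-1)\tau^2$ and
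$$\psi(x)=2\tau x-\tau^2+\min\{(x-\tau)^2,\ (x-\kappa\tau)^2/\kappa\}.$$
If $j$ is fractional, then $\tau<s_j<\kappa\tau$. The expectation of the last term at $x=s_j+tg$ is then positive and continuous for $t\ge0$, and tends to infinity with $t$. Hence $b_j>2\tau s_j-\tau^2=s_j^2/w_j+\nu\lambda_j$. For the other indices, $b_j=s_j^2/w_j+\nu\lambda_j$. Summing gives $\gamma_L>1$. ∎

### 4.2. A Hard Family of Diagonal Matrices

A Smooth Label Cover instance is a regular graph $(\mathcal V,\mathcal E)$ with maps $\pi_{ev}:\mathbb N_R\to\mathbb N_{R'}$, one for each endpoint $v$ of each edge $e$. A labeling $v\mapsto i_v\in\mathbb N_R$ satisfies $e=(v,v')$ if $\pi_{ev}(i_v)=\pi_{ev'}(i_{v'})$. We use the following result of Guruswami et al. (2016), as stated by Briët et al. (2017, Theorem 2.1 of the arXiv version).

*For all $\zeta,\theta>0$ there are constants $R,R',t_0$, with $t_0$ depending only on $\zeta$, such that it is NP-hard to distinguish instances in which some labeling satisfies all edges (YES) from those in which every labeling satisfies less than a $\zeta$ fraction (NO). The instances have three further properties:*

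- *For every vertex $v$ and labels $i\ne i'$, at most a $\theta$ fraction of the edges $e$ at $v$ have $\pi_{ev}(i)=\pi_{ev}(i')$.*
- *Every fiber of every $\pi_{ev}$ has at most $t_0$ elements.*
- *For every $\delta>0$, any set of $\delta|\mathcal V|$ vertices spans at least $\delta^2|\mathcal E|/2$ edges.*

Let $\mathcal H$ be the linear space of families $c=(c_v)_{v\in\mathcal V}$, $c_v\in\mathbb R^R$, such that
$$\sum_{i:\,\pi_{ev}(i)=r}c_{v,i}=\sum_{i:\,\pi_{ev'}(i)=r}c_{v',i}\qquad\text{for all }e=(v,v')\in\mathcal E,\ r\in\mathbb N_{R'}.\tag{7}$$
In a YES instance, $\mathcal H$ contains a family $c^\circ$ of standard basis vectors. Call a vector *$\delta$-peaked* if its largest absolute entry is at least $\delta$ and its norm is at most $1/\delta$. The space $\mathcal H$ and the decoding argument in the next lemma come from the two papers just cited.

**Lemma 4.2.** *For every $\delta\in(0,1)$, one can choose $\zeta,\theta$ so that, in a NO instance, each $c\in\mathcal H$ has at most $\delta|\mathcal V|$ vectors $c_v$ that are $\delta$-peaked.*

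*Proof.* Take $\zeta=\delta^{10}/64$, and then $\theta$ with $\theta(16t_0^2/\delta^4)^2\le\delta^2/4$. Suppose that more than $\delta|\mathcal V|$ vertices are peaked. For each of them, define
$$A_v=\{i:|c_{v,i}|\ge\delta/2\},\qquad B_v=\{i:|c_{v,i}|\ge\delta/(4t_0)\}.$$
Then $|A_v|\le4/\delta^4$ and $|B_v|\le16t_0^2/\delta^4$. The peaked vertices span at least $\delta^2|\mathcal E|/2$ edges. By a union bound, at most $\delta^2|\mathcal E|/4$ of these have an endpoint $v$ at which $\pi_{ev}$ is not injective on $B_v$.

Let $e=(v,v')$ be one of the remaining edges, and choose $i$ with $|c_{v,i}|\ge\delta$. For $r=\pi_{ev}(i)$, the left side of (7) has absolute value at least $3\delta/4$. On the right side, at most one index lies in $B_{v'}$, and the others contribute at most $\delta/4$. So some $i'\in A_{v'}$ has $\pi_{ev'}(i')=r$.

Independent uniform labels from the sets $A_v$ thus satisfy an expected fraction of at least $(\delta^2/4)(\delta^4/4)^2=\zeta$ of the edges, a contradiction. ∎

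Let $\delta$ be a small rational, and let $q$ be a common denominator of the $\lambda_j$. Consider the $d_0=|\mathcal V|pq^R$ triples $(v,j,\omega)\in\mathcal V\times\mathbb N_p\times\mathbb N_q^R$. Give each triple a *class* of $n=\lceil2d_0/\delta^3\rceil$ coordinates, and set
$$d=d_0n,\qquad N=d/p,\qquad h=kN,\qquad\phi=N\Phi(s).$$
Define diagonal $d\times d$ matrices $S$, $D$ and $Y(c)$ whose entries on the class $(v,j,\omega)$ are, respectively,
$$s_j,\qquad z_j,\qquad(\kappa-1)z_j\sum_{i=1}^Rc_{v,i}\big(\mathbf 1[\omega_i\le q\lambda_j]-\lambda_j\big).$$
Then $\operatorname{tr}(DS)=\phi$ and $\operatorname{tr}(DY(c))=0$. Put $C=\kappa s_1$. In a YES instance,
$$S+Y(c^\circ)=(I+(\kappa-1)P^\circ)D,\qquad\|Y(c^\circ)\|_\infty\le C,\tag{8}$$
where $P^\circ$ is a diagonal projector of rank $N\sum_j\lambda_j=h$.

**Lemma 4.3.** *Let $\varepsilon>0$ and let $\delta$ be sufficiently small in terms of $\varepsilon$, $\kappa$ and the profile. In a NO instance, let $c\in\mathcal H$. For the hinge loss, assume also that $\|Y(c)\|_\infty\le C+2$. Then $\Psi(S+Y(c))\ge(\gamma_L-\varepsilon)\phi$.*

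*Proof.* For fixed $(v,j)$ and uniform $\omega$, the entry of $Y(c)$ is distributed as
$$Y_{vj}=(\kappa-1)z_j\sum_ic_{v,i}(\chi_i-\lambda_j),$$
with independent Bernoulli variables $\chi_i$ of mean $\lambda_j$. Fix $\varepsilon'>0$. We claim that, for small $\delta$ and uniformly in $R$,
$$\mathbb E\,\psi(s_j+Y_{vj})\ge b_j-\varepsilon'\quad\text{whenever }c_v\text{ is not }\delta\text{-peaked}.$$

If $j$ is not fractional, then $Y_{vj}=0$ and the claim holds. Otherwise, suppose that it fails along a sequence with $\delta\to0$. Since $\psi(x)\ge x^2/\kappa$, the variances of $Y_{vj}$ are bounded, and so are the norms $\|c_v\|$. As the vectors are not peaked, $\|c_v\|_\infty\to0$. Pass to a subsequence along which the variance converges to some $t^2$. Then $Y_{vj}\to tg$ in distribution, by Lindeberg's theorem if $t>0$ and trivially if $t=0$.

For the hinge loss, the maximum and minimum of $Y_{vj}$ differ by $(\kappa-1)z_j\|c_v\|_1\le2(C+2)$. Hence $\|c_v\|^2\le\|c_v\|_1\|c_v\|_\infty\to0$, and $t=0$.

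Since $\psi$ is continuous and nonnegative, for either loss we get
$$\liminf\mathbb E\,\psi(s_j+Y_{vj})\ge\mathbb E\,\psi(s_j+tg)\ge b_j.$$
This contradiction proves the claim. Eq. (6), Lemma 4.2 and $\psi\ge0$ now give
$$\Psi(S+Y(c))\ge N\Big((1-\delta)\sum_jb_j-p\varepsilon'-\nu k\Big).$$
Taking $\varepsilon'$ and $\delta$ small completes the proof. ∎

### 4.3. From Diagonal Matrices to Learning Tasks

In iASO the shared subspace need not be spanned by coordinate vectors, and each task chooses its predictor separately. The next lemma handles both points. It uses the variance calculation behind the trace estimator of Hutchinson (1989).

Let $\xi_1,\dots,\xi_m\in\{-1,1\}^d$ be a list such that the coordinates of a uniformly chosen member are unbiased and four-wise independent. Such a list can be constructed in time polynomial in $d$ (Alon et al., 1986).

**Lemma 4.4.** *Let $0\preceq H\preceq I$. For at least $(1-\delta)m$ indices $\ell$, the inequality*
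$$\xi_\ell^TXHX\xi_\ell\ge\operatorname{tr}(XHX)-\delta\|X\|^2$$
*holds simultaneously for all diagonal $X$ that are constant on classes.*

*Proof.* For a random member $\xi$ of the list and classes $J,J'$, let
$$A_{JJ'}=\frac1n\sum_{r\in J,\ r'\in J',\ r\ne r'}H_{rr'}\xi_r\xi_{r'}.$$
Four-wise independence gives $\mathbb E\|A\|^2\le2\|H\|^2/n^2\le2d_0/n\le\delta^3$. By Markov's inequality, $\|A\|\le\delta$ with probability at least $1-\delta$. If $x$ lists the values of $X$ on the classes, then $\xi^TXHX\xi-\operatorname{tr}(XHX)=n\,x^TAx$ and $\|X\|^2=n\|x\|^2$. The lemma follows. ∎

**Theorem 4.1.** *Fix rational $\alpha,\beta>0$, a profile with $s_k/s_{k+1}<\kappa$, the hinge or squared loss, and $0<\varepsilon<(\gamma_L-1)/2$. It is NP-hard to distinguish iASO instances with*
$$\mathrm{OPT}_0\le(1+\varepsilon)\,\mathrm{OPT}_2\qquad\text{from those with}\qquad\mathrm{OPT}_0\ge(\gamma_L-\varepsilon)\,\mathrm{OPT}_2 .$$
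*This holds even when $F_2$ has a unique minimizer, that minimizer has the given profile, and it is supplied with the input.*

*Proof.* Constants in $O(\cdot)$ depend only on $\kappa$ and the profile. Note that $\phi/d$ is a positive constant and $d\ge\delta^{-3}$.

*Construction.* We create one task for each $\xi=\xi_\ell$. Define linear maps
$$a(u)=\xi^TDu/\phi,\qquad Qu=u-a(u)S\xi,$$
and let $\Pi$ be the projector onto the orthogonal complement of $\{Y(c)\xi:c\in\mathcal H\}$. For $c\in\mathcal H$ and $u=(S+Y(c))\xi$,
$$a(u)=1,\qquad Qu=Y(c)\xi,\qquad\Pi Qu=0.\tag{9}$$
The task is described by the following linear forms, where $i\in\mathbb N_d$ and both signs are taken:

1. $a(u)$;
2. $a(u)\pm d\,(\Pi Qu)_i$;
3. $a(u)\pm\iota\,(Qu)_i$;
4. for the hinge loss only, $(1+C)a(u)\pm(Qu)_i$.

Let $n'$ be the number of forms. Take the least positive integer $T$ with $\Lambda:=T^2/((\alpha+\beta)n')\ge d^3$, and set $\iota=1/(\Lambda d)$. Each form $u\mapsto x^Tu$ gives the example $(Tx,+1)$. All data are rational and computable in polynomial time.

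Replace $U$ by $U/T$ and multiply the objectives by $T^2/(\alpha+\beta)$. This changes neither profiles nor ratios. The objectives become
$$F_0(U)=\sum_\ell f_\ell(u_\ell)+\Psi(U),\qquad F_2(U)=\sum_\ell f_\ell(u_\ell)+\Phi(U),$$
where $f_\ell(u)$ is $\Lambda$ times the sum of $L(x^Tu,1)$ over the forms of task $\ell$.

*The relaxed optimum.* Let $U_S=[S\xi_1,\dots,S\xi_m]$. Since $U_SU_S^T=mS^2$, this matrix has the given profile and $\Phi(U_S)=m\phi$. Its matrix $Z$ in Lemma 3.1 is $[D\xi_1,\dots,D\xi_m]$. Write $a_\ell$ for the value of $a$ at $u_\ell$ in task $\ell$. By (4), for every $t$,
$$F_2(U)\ge\sum_\ell\big(f_\ell(u_\ell)+2t\phi a_\ell-t^2\phi\big).\tag{10}$$

For the hinge loss take $t=1$. For small $\delta$ we have $\Lambda>2\phi$, so form 1 makes each summand at least $\phi$. Equality requires $a_\ell=1$ and zero loss, and the forms in item 3 then force $Qu_\ell=0$.

For the squared loss, put $\Lambda'=(4d+1)\Lambda$. Then
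$$f_\ell(u)=\Lambda'(1-a(u))^2+2\Lambda d^2\|\Pi Qu\|^2+2\Lambda\iota^2\|Qu\|^2.$$
Take $t=\Lambda'/(\Lambda'+\phi)$. Each summand in (10) is at least $t\phi$, with equality only if $a_\ell=t$ and $Qu_\ell=0$.

In both cases, direct substitution gives $F_2(tU_S)=tm\phi$. Thus $tU_S$ is the unique minimizer, and $\mathrm{OPT}_2=tm\phi$ with $1-O(1/d)\le t\le1$.

*YES instances.* Take $u_\ell=(S+Y(c^\circ))\xi_\ell$. By (8) and (9), only the forms in item 3 incur a loss, and $f_\ell(u_\ell)=O(1)$. Moreover,
$$u_\ell^T(I-\mu P^\circ)u_\ell=\operatorname{tr}\big(D(S+Y(c^\circ))\big)=\phi.$$
Hence $\mathrm{OPT}_0\le m(\phi+O(1))\le(1+\varepsilon)\mathrm{OPT}_2$ for small $\delta$.

*NO instances.* Fix any projector $P$ of rank $h$, and let $H=I-\mu P$. Consider a task satisfying the conclusion of Lemma 4.4. We show that, for small $\delta$, every $u$ satisfies
$$f_\ell(u)+u^THu\ge(\gamma_L-\varepsilon/2)\phi.\tag{11}$$

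Since $\gamma_L\le\kappa$, we may assume that the left side is at most $\kappa\phi$. Then $\|u\|^2\le\kappa^2\phi$. As $\|D\xi\|^2\le\phi$, the number $a=a(u)$ satisfies $|a|\le\kappa$. Each example has loss at most $\kappa\phi/\Lambda=O(d^{-2})$, so every form is at least $1-O(1/d)>0$. In particular, $a\ge1-O(1/d)$.

By item 2, the vector $e=\Pi Qu$ has $\|e\|_\infty\le a/d$, and so $\|e\|\le1$. By the definitions of $Q$ and $\Pi$, there is $c\in\mathcal H$ such that
$$u=aX\xi+e,\qquad X=S+Y(c).$$
For the hinge loss, item 4 gives $\|Qu\|_\infty\le(1+C)a$. Since $Qu=aY(c)\xi+e$, it follows that $\|Y(c)\|_\infty\le C+2$.

Lemma 4.3, with $\varepsilon/4$ in place of $\varepsilon$, therefore applies for either loss. Combining it with Lemma 4.4 and $\|X\|^2\le\kappa\operatorname{tr}(XHX)$, we obtain
$$\xi^TXHX\xi\ge(1-\kappa\delta)\operatorname{tr}(XHX)\ge(1-\kappa\delta)\Psi(X)\ge(1-\kappa\delta)(\gamma_L-\varepsilon/4)\phi.$$
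Finally, $\|H^{1/2}u\|\ge a\|H^{1/2}X\xi\|-1$, which gives (11) for small $\delta$.

The other tasks have nonnegative cost, and $P$ was arbitrary. Hence, for small $\delta$,
$$\mathrm{OPT}_0\ge(1-\delta)(\gamma_L-\varepsilon/2)m\phi\ge(\gamma_L-\varepsilon)\,\mathrm{OPT}_2.\qquad∎$$

**Corollary 4.1.** *Assume P ≠ NP and fix rational $\alpha,\beta>0$. Consider polynomial-time algorithms that receive an iASO instance together with the unique minimizer $U^*$ of $F_2$.*

*(a) Fix a profile of $U^*$ with $s_k/s_{k+1}<\kappa$. For both losses, no algorithm guarantees a constant factor below $\gamma_L>1$. For the hinge loss, and for the squared loss with $s_k/s_{k+1}\ge\sqrt\kappa$, the rounding factor $\gamma(s)$ in (5) is therefore optimal.*

*(b) Fix a rational $\rho$. On instances with $\rho(U^*)=\rho$, the factor $\Gamma(\rho)$ is optimal for the hinge loss if $1\le\rho<\kappa$, and for the squared loss if $\sqrt\kappa\le\rho<\kappa$.*

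*Proof.* The value $\mathrm{OPT}_2$ is known in the reduction. An algorithm with a factor below $\gamma_L$ would thus separate the two cases of Theorem 4.1 for small $\varepsilon$. With Lemma 4.1, this proves (a).

For (b), choose $k$ such that $\rho k$ is an integer, and let $x=(\kappa+\rho)/2$. Let $s$ have $k$ entries equal to $x$ and $\rho k$ entries equal to $x/\rho$. Both values lie in $(1,\kappa)$, and $k(\kappa-x)=\rho k(x/\rho-1)$. So Lemma 3.1 applies with $\tau=1$, and
$$\Phi(s)=2kx,\qquad\Psi(s)=kx^2\left(\frac1\kappa+\frac1\rho\right),\qquad\gamma(s)=\Gamma(\rho).\qquad∎$$

## 5. A Stronger Relaxation for the Squared Loss

In this section, we show that $\Gamma(\rho)$ can be improved for the squared loss when $\rho$ is near one. Write $K=\Gamma(1)$.

Consider jointly Gaussian, possibly degenerate, random matrices $U,X\in\mathbb R^{d\times m}$ and $P=P^T\in\mathbb R^{d\times d}$, subject to
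$$\mathbb EP^2=\mathbb EP,\quad\mathbb E(\operatorname{tr}P-h)^2=0,\quad\mathbb E[PX]=\mathbb EX,\quad\mathbb E[P\otimes P]\succeq0.\tag{12}$$
We minimize
$$\mathbb Ef(U)+(\alpha+\beta)\mathcal R,\qquad\mathcal R=\mathbb E\|U-X\|^2+\frac{\mathbb E\|X\|^2}{\kappa-1}.\tag{13}$$
For the squared loss only first and second moments occur, so this is a semidefinite program of polynomial size. Its value is at most $\mathrm{OPT}_0$, as the constant triples $(U,\mu PU,P)$ show.

This is a lifting of the kind studied by Cory-Wright and Pauphilet (2026), with an added Kronecker constraint. We round it by Gaussian sampling, a standard technique which they also use for orthogonality constraints (2025). The fourth-moment step below is familiar from non-commutative Khintchine inequalities (Haagerup & Musat, 2007). Put
$$\bar U=\mathbb EU,\qquad\hat U=\bar U+(U-\bar U)/8.$$

**Lemma 5.1.** *There is $c_\kappa\in(0,K-1)$, depending only on $\kappa$, such that every triple satisfying (12) has*
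$$\min\{\Psi(\bar U),\ \mathbb E\Psi(\hat U)\}\le(K-c_\kappa)\mathcal R.$$

*Proof.* Let $M=\mathbb EP$, $G=P-M$ and $W=I+(\kappa-1)M$. Since $\mathbb EG^2=M-M^2\succeq0$, we have $M\in\mathcal M$. Expanding the squares shows that, for every deterministic $Z$,
$$\mathcal R=2\langle\bar U,Z\rangle-\operatorname{tr}(Z^TWZ)+\mathbb E\|U-X-Z\|^2+\frac{\mathbb E\|X-(\kappa-1)PZ\|^2}{\kappa-1}.\tag{14}$$
The choice $Z=W^{-1}\bar U$ gives $\mathcal R\ge\Phi(\bar U)$.

If the lemma fails, there is a sequence of triples with $\mathcal R>0$ along which both $\Psi(\bar U)$ and $\mathbb E\Psi(\hat U)$ are at least $(K-o(1))\mathcal R$. The dimensions and $h$ may vary along the sequence. By Theorem 3.1,
$$\Phi(\bar U)=(1-o(1))\mathcal R,\qquad\Psi(\bar U)=(K-o(1))\Phi(\bar U).$$
In particular, $\operatorname{rank}(\bar U)>h$ eventually. Scale $U$ and $X$ so that Lemma 3.1 holds for $\bar U$ with $\tau=1$. We write $A\approx A'$ if $\mathbb E\|A-A'\|^2=o(h)$.

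*Step 1: the mean has an almost flat spectrum.* Since $\lambda_i\in[0,1]$ and $\sum_i\lambda_i=h$,
$$\Psi(\bar U)\le\sum_i\sigma_i^2(1-\mu\lambda_i)=\sum_i\frac{\sigma_i^2}{w_i}\left(K-\frac{(\kappa-1)^2}\kappa\Big(\lambda_i-\frac12\Big)^2\right).$$
Let $J$ be the set of fractional indices. It follows that $\sum_{i\notin J}\sigma_i^2$ and $\sum_{i\in J}(\lambda_i-\frac12)^2$ are both $o(\Phi(\bar U))$. By (3), $\Phi(\bar U)$ is then of order $|J|$. Indices with $\lambda_i=1$ have $\sigma_i\ge\kappa$, so there are $o(|J|)$ of them. Hence $h=\sum_i\lambda_i=|J|/2+o(|J|)$.

Put $\bar w=(\kappa+1)/2$, and pad all matrices with zero rows and columns if necessary. Adding or discarding $o(h)$ singular directions gives a matrix $O$ with exactly $2h$ nonzero singular values, all equal to one, such that
$$\bar U\approx\bar wO,\qquad\mathcal R=(\kappa+1)h+o(h).$$

*Step 2: the fluctuation is almost symmetric.* Let $B=OO^T$. We have
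$$2\langle\bar U,O\rangle-\operatorname{tr}(O^TWO)=(\kappa+1)h+(\kappa-1)\operatorname{tr}((I-B)M)+o(h).$$
Eq. (14) with $Z=O$ therefore gives
$$\operatorname{tr}((I-B)M)=o(h),\qquad U\approx O+(\kappa-1)PO.$$
Taking means yields $MO\approx O/2$ and $U-\bar U\approx(\kappa-1)GO$.

From $\mathbb EG^2=M-M^2$ we get $\mathbb E\|G(I-B)\|^2=o(h)$. Thus $G\approx G_B:=BGB$, and
$$\mathbb E\|G\|^2=\operatorname{tr}(BM)-\|MO\|^2+o(h)=h/2+o(h).$$
Next, let $\zeta=\operatorname{tr}((I-B)P)$. The Kronecker constraint gives
$$\mathbb E[\zeta(h-\zeta)]=\big\langle(I-B)\otimes B,\ \mathbb E[P\otimes P]\big\rangle\ge0.$$
So $\mathbb E\zeta^2\le h\,\mathbb E\zeta=o(h^2)$. Since $\operatorname{tr}G_B=\mathbb E\zeta-\zeta$, we conclude that $\mathbb E|\operatorname{tr}G_B|=o(h)$.

*Step 3: the fluctuation splits the spectrum.* Write $G=\sum_ig_iA_i$ with independent standard Gaussians $g_i$ and symmetric $A_i$. The Gaussian fourth-moment formula and $\operatorname{tr}(A_iA_jA_iA_j)\le\operatorname{tr}(A_i^2A_j^2)$ give
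$$\mathbb E\operatorname{tr}G_B^4\le\mathbb E\operatorname{tr}G^4\le3\operatorname{tr}\big((\mathbb EG^2)^2\big)\le3h/8+o(h),$$
where we used $\mathbb EG^2\preceq I/4$.

Let $r_1\ge\dots\ge r_{2h}$ be the eigenvalues of $G_B$ on the range of $B$. By Hölder's inequality,
$$\mathbb E\sum_i|r_i|\ge\frac{(\mathbb E\sum_ir_i^2)^{3/2}}{(\mathbb E\sum_ir_i^4)^{1/2}}\ge\frac h{\sqrt3}-o(h).$$
Let $r_+$ and $r_-$ be the sums of the first $h$ and the last $h$ eigenvalues. Then $r_+-r_-=\sum_i|r_i-r_h|$ and $2h|r_h|\le r_+-r_-+|\operatorname{tr}G_B|$. Hence
$$\sum_i|r_i|\le2(r_+-r_-)+|\operatorname{tr}G_B|.$$
As $\mathbb Er_-=-\mathbb Er_+$, we obtain $\mathbb Er_+\ge h/8$ eventually.

*Step 4: the gain.* With $t=(\kappa-1)/8$, Step 2 gives $\hat U\approx(\bar wB+tG_B)O$. Apart from zeros, the latter matrix has singular values $|\bar w+tr_i|$. By (1), $\sqrt\Psi$ is 1-Lipschitz. Therefore
$$\begin{aligned}\mathbb E\Psi(\hat U)&\le\mathbb E\Big[\frac1\kappa\sum_{i\le h}(\bar w+tr_i)^2+\sum_{i>h}(\bar w+tr_i)^2\Big]+o(h)\\&\le K(\kappa+1)h-2\bar w\mu t\,\mathbb Er_++t^2h/2+o(h)\\&\le K\mathcal R-(\kappa-1)^2h/128+o(h),\end{aligned}$$
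where the last line uses $2\bar w\mu\ge\kappa-1$. This contradicts the choice of the sequence. ∎

**Theorem 5.1.** *For the squared loss, every feasible triple with objective value $v$ in (13) satisfies*
$$\min\{F_0(\bar U),\ \mathbb EF_0(\hat U)\}\le(K-c_\kappa)\,v.$$

*Proof.* By convexity, $f(\bar U)\le\mathbb Ef(U)$ and $\mathbb Ef(\hat U)\le\mathbb Ef(U)$. The result follows from Lemma 5.1, since $f\ge0$ and $K-c_\kappa>1$. ∎

Since $\Gamma$ is continuous, $K-c_\kappa<\Gamma(\rho)$ for all $\rho$ sufficiently close to one.

## 6. Numerical Illustration

We run no new experiments. Table 1 evaluates Theorem 3.1 on the four settings of Chen et al. (2009, Table 3) in which their condition fails. Their iASO objective was computed by alternating optimization, so it is an upper estimate of $\mathrm{OPT}_0$. For small $\eta$, using the observed singular value ratio reduces the guarantee substantially.

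*Table 1. Reported objective ratios and the guarantees of Theorem 3.1.*

| $\eta$ | 1 | 0.1 | 0.01 | 0.001 |
|---|---|---|---|---|
| $\kappa$ | 2 | 11 | 101 | 1001 |
| Reported $\rho$ | 1.75 | 3.07 | 13.79 | 89.49 |
| Reported objective ratio | 1.0005 | 1.07 | 1.45 | 1.68 |
| $\Gamma(\rho)$ | 1.0045 | 1.47 | 2.37 | 3.32 |
| $\Gamma(1)$ | 1.125 | 3.27 | 25.75 | 250.75 |

## 7. Conclusion and Future Work

The exactness condition of Chen et al. is one endpoint of a guarantee $\Gamma(\rho)$ that holds at every singular value ratio. Unless P = NP, this guarantee is optimal for the hinge loss, and for the squared loss when $\rho\ge\sqrt\kappa$.

We have not determined the optimal factor for the squared loss when $\rho<\sqrt\kappa$. Our results show that it exceeds one unless P = NP, and that lifting improves on $\Gamma(\rho)$ near $\rho=1$, though we give no explicit value of $c_\kappa$. We also leave open whether the lower bounds for the hinge loss persist when all tasks share the same input points.

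## References

Alon, N., Babai, L., & Itai, A. (1986). A fast and simple randomized parallel algorithm for the maximal independent set problem. *Journal of Algorithms*, 7.

Ando, R. K., & Zhang, T. (2005). A framework for learning predictive structures from multiple tasks and unlabeled data. *JMLR*, 6.

Bertsimas, D., Cory-Wright, R., & Pauphilet, J. (2022). Mixed-projection conic optimization: A new paradigm for modeling rank constraints. *Operations Research*, 70.

Briët, J., Regev, O., & Saket, R. (2017). Tight hardness of the non-commutative Grothendieck problem. *Theory of Computing*, 13. arXiv:1412.4413.

Chen, J., Tang, L., Liu, J., & Ye, J. (2009). A convex formulation for learning shared structures from multiple tasks. *ICML*, 137–144.

Cory-Wright, R., & Pauphilet, J. (2025). Improved approximation algorithms for orthogonally constrained problems using semidefinite optimization. arXiv:2501.02942.

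Cory-Wright, R., & Pauphilet, J. (2026). Compact lifted relaxations for low-rank optimization. arXiv:2603.20228.

Grussler, C., Rantzer, A., & Giselsson, P. (2018). Low-rank optimization with convex constraints. *IEEE Transactions on Automatic Control*, 63.

Guruswami, V., Raghavendra, P., Saket, R., & Wu, Y. (2016). Bypassing UGC from some optimal geometric inapproximability results. *ACM Transactions on Algorithms*, 12.

Haagerup, U., & Musat, M. (2007). On the best constants in noncommutative Khintchine-type inequalities. *Journal of Functional Analysis*, 250.

Hutchinson, M. F. (1989). A stochastic estimator of the trace of the influence matrix for Laplacian smoothing splines. *Communications in Statistics – Simulation and Computation*, 18.

Jacob, L., Bach, F., & Vert, J.-P. (2008). Clustered multi-task learning: A convex formulation. *NIPS*.

McDonald, A. M., Pontil, M., & Stamos, D. (2016). New perspectives on k-support and cluster norms. *JMLR*, 17.

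Zhou, J., Chen, J., & Ye, J. (2011). Clustered multi-task learning via alternating structure optimization. *NIPS*.
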